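# Can an Order-Invariant LLM See More of a Graph than a GNN?

Claude

*Autonomous unpublished manuscript*

## Abstract

A language agent receives its task graph as an edge list, and its answer should not depend on how the nodes are named or the edges are ordered. We show that this requirement alone reduces a causal Transformer to little more than a graph neural network (GNN). Consider bounded-degree graphs of large constant girth on which no local pattern is rare. On these graphs, every graph-level answer of an invariant $L$-layer Transformer is determined by $2^{L+2}+1$ rounds of the Weisfeiler–Leman test and a constant number of explicit permutation signs. This holds with arbitrary weights, small polynomial width and a small polynomial number of chain-of-thought tokens. Conversely, $L+6$ layers compute all of this data without chain of thought. For node-level questions on arbitrary bounded-degree graphs, invariance forces locality at almost all nodes, and we determine the exact radius. Finally, at unbounded degree, no small constant-depth causal Transformer performs two steps of dynamic programming on an edge list. All results are unconditional.

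## 1 Introduction

Wu et al. [1] cast task planning in language agents as decision-making on a graph, and found that adding a GNN improves on a large language model (LLM) alone. Their theory points in two directions. A Transformer can simulate dynamic programming (DP) on an edge list, which suggests that expressiveness is no obstacle. Yet actual LLMs change their answers when the nodes are reordered. Wu et al. attribute this to the inductive bias of language. Sensitivity to the encoding of a graph is also documented in [2].

Suppose that training removed this sensitivity. What could the resulting LLM compute that a GNN cannot? For message-passing GNNs, the Weisfeiler–Leman test (1-WL) describes the limit [3, 4]. That argument uses the symmetry of every layer, which an LLM lacks. An LLM can compare names, use positions, attend globally and write down intermediate results. Only its final answer has to be invariant.

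We show that this constraint, combined with the causal mask, is enough for a characterization. Our contributions are:

1. **A Weisfeiler–Leman theorem for LLMs.** On locally tree-like graphs without rare patterns, an invariant LLM can extract the 1-WL histogram, a constant number of signs, and nothing else. The description is exact up to six layers. A chain of thought of small polynomial length can therefore be eliminated.

2. **An exact locality radius.** On every bounded-degree graph, an invariant LLM with $L$ layers and a constant number $T$ of thought tokens follows a local rule of radius $(T+1)(2^L-1)$ at almost all nodes. Every such rule can be implemented.

3. **A separation in favor of GNNs.** The DP simulation of [1] fails under a causal mask, already for two steps.

## 2 Preliminaries

### 2.1 Graphs as Prompts

Fix a finite label set $\Sigma$ and an integer $\Delta\ge2$. A graph has $n$ nodes and a set of *records* $(u,v,a)$ with $a\in\Sigma$. A record is a labeled arc if $u\ne v$, and a label of $u$ if $u=v$. An undirected edge is a pair of opposite arcs.

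Two distinct nodes that share a record form a *link*. Degree, distance and girth refer to links. Degrees are at most $\Delta$ except in Proposition 1. The *radius-$k$ view* of a node $v$ is the graph, rooted at $v$, formed by all records that have a node at distance less than $k$ from $v$. Views of sets of nodes are defined in the same way.

A *serialization* names the nodes by a bijection to $[n]$ and lists the records in some order, one token each. It may be preceded by a fixed instruction. It is followed by a query token, which is a node name for a node-level question and a fixed symbol for a graph-level question. Our lower bounds are unchanged if each record takes a fixed number of tokens.

### 2.2 Causal Transformers and Invariance

The initial state $h_i^0$ is a function of the $i$-th token and its position. Layer $\ell\in[L]$ computes

$$h_i^\ell=\mathrm{upd}_\ell\Big(h_i^{\ell-1},\ \bigoplus_{j\le i}\mathrm{msg}_\ell(h_i^{\ell-1},h_j^{\ell-1})\Big).$$

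Here $\oplus$ is the operation of a commutative monoid with at most $2^s$ elements, and we call the integer $s\ge1$ the *bandwidth*. After the prompt, the model appends $T$ thought tokens from an alphabet of size at most $2^s$, and then answers. Each of these outputs is a function of the last position's final state. All functions are arbitrary and may depend on $n$ and on a random seed. We write

$$\lambda=2(T+1)s.$$

The model includes softmax attention whose numerator and denominator are exact sums of fixed-point terms. In that case $s$ is at most a constant times the width times the precision of the sums. It also includes hard attention, arbitrary positional encodings and arbitrary feed-forward layers.

The Transformer is **invariant on $G$** if there is an answer $f(G)$ that it gives with probability at least $2/3$ on every serialization of $G$. For node-level questions we require such an answer $f(G,v)$ for every $v$. Isomorphic inputs have the same serializations, so they have the same answer. Any model that reliably decides a graph property is invariant.

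## 3 Graph Signatures and Insights

### 3.1 The Signature of a Graph

Fix a radius $r$. A *port* is an ordered pair $(u,v)$ of linked nodes. It sits at $u$, and its *partner* is $(v,u)$. Let $\mathrm{br}_0(u,v)$ list the labels and directions of the records between $u$ and $v$, as seen from $u$. Using double braces for multisets, put

$$\mathrm{br}_{j+1}(u,v)=\big(\mathrm{br}_0(u,v),\ \text{labels of }v,\ \{\!\{\mathrm{br}_j(v,x):x\ne u\}\!\}\big).$$

The *type* of $u$ consists of its labels and the multiset of $\mathrm{br}_{r-1}(u,v)$ over its ports. The *histogram* counts the nodes of each type. It is determined by $r$ rounds of 1-WL, so an $r$-layer GNN with sum readout can compute it [3, 4].

The *color* of $(u,v)$ is $\theta=(\mathrm{br}_{r-1}(u,v),\mathrm{br}_{r-1}(v,u))$. Its partner has the reversed color $\bar\theta$. The type of a node determines the multiset of colors of its ports. Let $\Theta$ contain one color from each pair $\{\theta,\bar\theta\}$.

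Now choose an order of the nodes, and an order of the ports at each node. Sort the ports of each color by the type of their node, then by the node, then by the order at that node. For $\theta\in\Theta$ with $\theta\neq\bar\theta$, the partner map is a bijection between two ordered sets. Let $\varepsilon_\theta\in\mathbb F_2$ be the parity of its number of inversions. These bits form a *sign vector*.

The *sign class* of $G$ is the set of sign vectors obtained from all choices of orders. The **signature** of $G$ is its histogram together with its sign class.

Changing the orders permutes the ports within each color. This adds to $\varepsilon_\theta$ the parities of the permutations on $\theta$ and $\bar\theta$. The permutations that arise form a group depending only on the histogram. Thus a sign class is a coset of a subspace determined by the histogram, and it carries a number of bits bounded independently of $n$.

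### 3.2 What Invariant LLMs Compute

**Which graph-level questions can they answer?** The following theorem is our main result.

**Theorem 1.** *(Invariant LLMs compute 1-WL and signs)* Let $r=2^{L+2}+1$. There is a constant $c=c(L,\Delta,\Sigma)$ with the following properties.

(a) Let $G$ and $H$ have girth at least $5r$ and the same signature. Suppose every type that occurs in them occurs at least $\lambda^c$ times. If an $L$-layer causal Transformer is invariant on all graphs with this histogram, then $f(G)=f(H)$.

(b) A deterministic causal Transformer with $L+6$ layers, $T=0$ and $s=O(\log n)$ computes the signature of every graph from every serialization.

The proof is in Appendices B.2 and B.3. When each occurring type occupies a constant fraction of the nodes, part (a) allows both $s$ and $T$ to be $n^{\Omega(1)}$. The radius does not grow with either of them. Combining the two parts gives the following.

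**Corollary 1.** *(Elimination of chain of thought)* On the graphs covered by Theorem 1(a), the answers of an invariant $L$-layer Transformer are reproduced by one with $L+6$ layers, logarithmic bandwidth and no thought tokens.

**Example 1.** Unlabeled undirected $\Delta$-regular graphs have one type and one color, and this color is its own reverse. So if $\lambda\le n^{1/c}$, an invariant model gives the same answer on *all* such graphs of girth at least $5r$. It fails on every property that is nonconstant on them.

**Example 2.** A disjoint union of long directed cycles has one sign bit, the sign of the permutation that it represents. An invariant LLM can therefore distinguish one directed cycle from two, which 1-WL cannot do. Niemistö used this invariant in finite model theory; see [6, Example 2.5]. By Example 1, the advantage disappears when the directions are erased.

Some assumptions on girth and frequency are needed. A Transformer can find short cycles that 1-WL misses. It can also use its thought tokens to walk from a uniquely marked node far beyond radius $r$.

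**How far can they see from a node?** For node-level questions, neither assumption is required.

**Theorem 2.** *(Invariance forces locality)* Fix $L$ and $T$, and let $\rho=(T+1)(2^L-1)$. There is a constant $c=c(L,T,\Delta,\Sigma)$ with the following properties.

(a) If a causal Transformer is invariant on $G$, then there is a function $\Phi_G$ on isomorphism types of radius-$\rho$ views such that $f(G,v)=\Phi_G(\text{view of }v)$ for all but $c\,s^{\rho(\rho+1)/2}$ nodes $v$.

(b) Every function of the radius-$\rho$ view is computed, on every serialization, with $L$ layers, $T$ thought tokens and $s=O(\log n)$.

The proof is in Appendices B.3 and B.4. For polylogarithmic bandwidth there are only polylogarithmically many exceptions. The radius is optimal, as one sees by applying (b) to many disjoint directed paths, half of length $\rho-1$ and half of length $\rho$.

**Can they always match a GNN?** The construction in [1, Theorem 1] sends the initial states backward to the edge tokens, which a causal mask forbids. No other construction avoids this problem.

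**Proposition 1.** *(Two DP steps are too hard)* Consider the update

$$\mathrm{Answer}[k][v]=1-\max_{u\to v}\mathrm{Answer}[k-1][u].$$

Suppose an $L$-layer causal Transformer reads the edge list and then the Boolean initial states of $u_1,\dots,u_n$, as in [1]. If it outputs $\mathrm{Answer}[2][u_1]$ with probability at least $2/3$ on all inputs, of any degree, then $\lambda\ge n^{\eta}$ for large $n$, where $\eta=\eta(L)>0$.

The proof is in Appendix B.5. A two-layer GNN with one bit per node computes this answer.

## 4 Conclusions

On the graphs of Theorem 1, sensitivity to serialization cannot be removed from a small causal model without reducing its answers to functions of the 1-WL histogram and a few signs. At unbounded degree, two message-passing layers already compute something that the model cannot. These results give an architectural reason to pair LLMs with graph computation, as proposed in [1].

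**Limitations:** Invariance is required on every serialization, and the proofs use unfavorable edge orders. They say nothing about uniformly random orders. The constants are large, so the results are asymptotic. We do not characterize graph-level answers in the presence of short cycles or rare types, and Proposition 1 leaves the case of one DP step open.

## Appendix A: Related Works and Discussions

### A.1 Lower Bounds for Transformers

The multi-layer graph lower bounds in [7, 8] rest on conjectures about parallel computation. Those in [9] use a bounded-attention abstraction, and [10] treats sparse attention. The closest work is that of Chen, Peng and Wu [5], who proved unconditional bounds for multi-layer decoders on a composition task. These works exhibit particular hard tasks. Theorem 1 describes all invariant tasks on a class of graphs, and we know of no earlier such description for causal Transformers.

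### A.2 Invariance and Locality

The 1-WL bounds in [3, 4, 11] concern architectures that are symmetric by construction. GNNs that use identifiers but answer invariantly are studied in [12]. Locality of order-invariant logic was proved in [13] and extended to arbitrary numerical predicates in [14]. It fails in general once modular counting is allowed [6], and attention can count. Theorem 1 shows that, in our setting, permutation signs account for the whole failure.

### A.3 Sources of the Techniques

Lemma 1 takes blocks of increasing length and the fixing of messages from [5], and repeated moment inequalities from [15]. Lemma 2 follows the usual connection between correlation bounds and approximate degree [16]. Twisting isomorphic neighborhoods level by level comes from [13, 14], and the commutator encoding is in the style of [17]. We also use the colored half-edges of [18], the certificate method of [19, 20], and pointer doubling as in [8].

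## Appendix B: Supplementary Materials for Theoretical Results

We use two results of Nisan and Szegedy [21] about a Boolean function $F$ on a cube.

- **(NS1)** At any point, at most $2(\deg F)^2$ single-coordinate changes alter $F$.
- **(NS2)** If a polynomial of degree $d$ approximates $F$ pointwise within $2/5$, then $\deg F\le c_0d^8$, for an absolute integer constant $c_0$.

The second is usually stated with error $1/3$. Composing with a fixed univariate polynomial gives the form above.

### B.1 Hiding Bits in a Prompt

Let $p,t,\beta,q$ be positive integers and $\rho=p(2^L-1)$. Put

$$C=2(2^{\rho+1}q)^{4\rho},\qquad K=2\rho\beta stC,\qquad P_k=K^{k(k+1)/2},\qquad n_k=CtP_k.$$

For $i\in[\rho]$, let $z_i$ be a uniform permutation of $[n_i]$, extended to $[n_\rho]$ by the identity. Let $z_{\rho+1}=\chi$ be a uniform function $[n_\rho]\to\{\pm1\}$. All are independent. The *hidden bits* are

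$$y_x=\chi(z_\rho\cdots z_1(x)),\qquad x\in[t].$$

They are independent and uniform.

A *layered prompt* has the form $B_{\rho+1}B_\rho\cdots B_1$. Block $B_i$ has fixed length and depends only on $z_i$, and $|B_i|\le\beta n_i$ for $i\le\rho$. The length of $B_{\rho+1}$ is unrestricted.

The prompt is followed by a *tail*, which we call block $0$. The tail has $p$ groups, each with a fixed number of at most $\beta$ tokens. The first group is fixed, and each later group is determined by the final states of the earlier groups.

**Lemma 1.** For a deterministic Transformer, every function $\varphi\in[-1,1]$ of the tail's states, and every nonempty $S\subseteq[t]$,

$$\Big|\mathbb E\Big[\varphi\prod_{x\in S}y_x\Big]\Big|\le q^{-|S|}.$$

*Proof.* **Step 1: Reaches and gaps.** The state of a block consists of everything computed at its positions so far. A prompt block is updated $L$ times, and the tail $pL$ times. Give the initial state of block $i$ *reach* $i$, and let an update by layer $\ell$ add $2^{\ell-1}$ to the reach. Just before layer $\ell$, block $j\ge1$ has reach $j+2^{\ell-1}-1$. The tail ends with reach $\rho$.

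An update has *gap* $k$ if the old reach is $k-1$. If it updates block $i$ by layer $\ell$, its result is determined by:

- the old state;
- the layer-$(\ell-1)$ states of blocks $i+1,\dots,k$, whose reaches are at most the new reach;
- the *remote message*, which gives, for each updated position, the aggregate over blocks $j>k$.

The remote message is a function of the old state and $z_{>k}$. It has at most $\beta n_is$ bits, or $\beta s$ bits for the tail. Only blocks $i<k$ have an update with gap $k$, and each has at most one.

**Step 2: Configurations.** For $0\le k\le\rho$, a *stage-$k$ configuration* specifies two things for every $j\in[k]$:

- a list $z_j^1,\dots,z_j^{K^j}$ of values of $z_j$;
- a table that assigns a remote message to each block $i$ with an update of gap $j$ and each index tuple $(a_h)_{\max(i,1)\le h<j}$, where $a_h\in[K^h]$.

For $a\in\prod_{j\le k}[K^j]$, run the Transformer on $z_1^{a_1},\dots,z_k^{a_k},z_{>k}$, but read all remote messages of gap at most $k$ from the tables. Let $\varphi_a(z_{>k})$ be the resulting value of $\varphi$. All functions are extended arbitrarily to states that do not occur in true runs, keeping $|\varphi|\le1$.

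Blocks $j\ge k$ use no table. Induction over the updates, using the list in Step 1, gives:

$(\dagger)$ A state of block $i$ with reach $e\le k$ depends only on $(a_h)_{\max(i,1)\le h\le e}$.

Put $N_k=|S|P_k$. Among the $N_k$ points $z_k^{a_k}\cdots z_1^{a_1}(x)$ with $x\in S$, let $I_k$ be the set of those occurring an odd number of times. The *value* of the configuration is

$$V=\Big|\mathbb E_{z_{>k}}\prod_a\varphi_a(z_{>k})\prod_{u\in I_k}\chi(z_\rho\cdots z_{k+1}(u))\Big|.$$

Call the configuration *good* if $|I_k|\ge(1-\frac{k}{2\rho})N_k$. Let $\gamma=1/(2^\rho q)$. We prove by downward induction on $k$ that good configurations satisfy

$$V\le(2^{\rho-k}\gamma)^{N_k}.\tag{1}$$

The case $k=0$ is the lemma. For $k=\rho$, each $\varphi_a$ is constant by $(\dagger)$ and $I_\rho$ is nonempty, so $V=0$.

**Step 3: The induction.** Take a good stage-$(k-1)$ configuration. By $(\dagger)$, its remote messages of gap $k$ form a table $\mu(z_{>k})$ that does not depend on $z_k$. Block $i$ with $1\le i<k$ contributes at most

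$$\beta n_is\,P_{k-1}/P_{i-1}=\beta sCtK^iP_{k-1}\le\beta sCtP_k/K$$

bits to this table. The tail obeys the same bound. So there are at most $2^{P_k/2}$ possible tables.

Let $\Psi_\mu(z_k,z_{>k})$ be the integrand of $V$ when the messages of gap $k$ are read from a fixed table $\mu$. The actual integrand is $\Psi_{\mu(z_{>k})}$. Since $K^k$ is even, Jensen's inequality gives

$$V^{K^k}\le\sum_\mu\mathbb E_{z_{>k}}\big(\mathbb E_{z_k}\Psi_\mu\big)^{K^k}
=\sum_\mu\ \mathbb E_{z_k^1,\dots,z_k^{K^k}}\ \mathbb E_{z_{>k}}\prod_{j=1}^{K^k}\Psi_\mu(z_k^j,z_{>k}).$$

Up to sign, the innermost expectation is the value of a stage-$k$ configuration.

To see that this configuration is usually good, reveal the images $z_k^j(u)$, for $j\in[K^k]$ and $u\in I_{k-1}$, one at a time. There are at most $N_k\le n_k/C$ of them. Each is conditionally uniform on at least $n_k/2$ points, so it repeats an earlier image with probability at most $2/C$. The probability of more than $N_k/(4\rho)$ repeats is thus at most

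$$2^{N_k}(2/C)^{N_k/(4\rho)}=\gamma^{N_k}.$$

Otherwise $|I_k|\ge K^k|I_{k-1}|-N_k/(2\rho)$, and the configuration is good. All values are at most $1$, so

$$V^{K^k}\le2^{P_k/2}\big(\gamma^{N_k}+(2^{\rho-k}\gamma)^{N_k}\big)\le(2^{\rho-k+1}\gamma)^{N_k}.$$

Since $N_k=K^kN_{k-1}$, this proves (1) for $k-1$. ∎

**Lemma 2.** Take $p=1$, $t=c_0\lambda^8$, $q=16t$ and $\beta\ge T+1$. Let $F:\{\pm1\}^t\to\{0,1\}$, and fix an answer $o$. Run a Transformer with $T$ thought tokens on a layered prompt followed by a fixed query. Suppose that, for all $z_1,\dots,z_{\rho+1}$, it answers $o$ with probability within $1/3$ of $F(y)$. Then $\deg F<t$.

*Proof.* Fix the seed and a candidate sequence of thought tokens. Feed the query and this sequence as a single group. Its states determine whether the model would have generated this sequence and then answered $o$.

Apply Lemma 1 to the indicator of this event, sum over the at most $2^{sT}$ candidates, and average over seeds. For $Q(y)=\Pr[\text{answer }o\mid y]$, we obtain $|\widehat Q(S)|\le2^{sT}(16t)^{-|S|}$ for nonempty $S$. Therefore

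$$\sum_{|S|>sT}|\widehat Q(S)|\le2^{sT}\sum_{j>sT}16^{-j}\le\frac1{15}.$$

Truncating $Q$ at degree $sT$ approximates $F$ within $1/3+1/15=2/5$. By (NS2), $\deg F\le c_0(sT)^8<t$. ∎

### B.2 Proof of Theorem 1(a)

Here $\rho=2^L-1$, so $r-1=4\rho+4$. Constants depend only on $L,\Delta,\Sigma$. Since $\lambda\ge2$, choosing $c$ large makes $\lambda^c$ exceed any given constant or polynomial in $\lambda$.

Cut every link of $G$ into its two ports. A *pairing* is a perfect matching of the ports that matches each color $\theta$ with $\bar\theta$. It defines a multigraph, with records prescribed by $\mathrm{br}_0$.

In every pairing, each port keeps its $\mathrm{br}_j$ for $j\le r-1$. Indeed, by induction its new $\mathrm{br}_{j+1}$ is built from the labels and the old values of $\mathrm{br}_j$ at the node of its new partner. It therefore equals the old $\mathrm{br}_{j+1}$ of that partner's former partner, a port of the same color. So all pairings have the same histogram, and $f$ is defined on those without loops or parallel links.

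Choose orders on $G$ and $H$ that give the same sign vector. Identify the $i$-th nodes of each type, and the $j$-th ports of each color at these nodes. Now $G$ and $H$ are pairings of the same ports with the same sign vector.

A pairing is *valid* if its girth is at least $5r$, counting loops and parallel links as cycles. A set of its links is *spread* if, after they are deleted, their endpoints are distinct and pairwise at distance at least $5r-1$. We use two facts:

- A single link is spread. A spread set stays spread when we add a link at distance at least $5r$ from all its members.
- Re-pairing the ports of a spread set gives a valid pairing in which the new links are spread. This holds because a new cycle must contain an old path between two of the endpoints.

A *switch of color $\theta$* exchanges the partners of two $\theta$-ports on different links. It is also a switch of color $\bar\theta$, so we may take $\theta\in\Theta$. It is *spread* if the two links are.

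**Lemma 3.** *(Two switches cancel)* Suppose a valid pairing has four spread links, each with a designated port of the same color. Switching the first two of these ports, and also the last two, does not change $f$.

*Proof.* Call the pairing $X_0$.

**Step 1: Tagging.** Let $M$ be a sufficiently large polynomial in $\lambda$. We give the nodes auxiliary tags, from a set of size $\Delta^{2r+1}$, so that:

1. distinct nodes within distance $2r$ have different tags;
2. the four ports still have the same color when tags count as labels;
3. every tagged type that occurs does so at least $M$ times.

The nodes within distance $r-2$ of each of the four links form isomorphic trees. Tag these trees injectively and in the same way. Next, consider each occurring type and each injective tagging of the nodes at distance less than $r$ from a node of that type. Plant this tagging around $M$ centers of that type.

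There are $O(M)$ centers in total. By the frequency assumption, we can choose them greedily at distance more than $4r$ from each other and from the four links. Complete the tagging greedily subject to condition 1. Every tagged type that occurs is then one of the planted ones, which gives condition 3.

For the rest of this proof, types, colors and pairings are the tagged ones. Tags are erased before evaluating $f$.

Pairings preserve types. So in *every* pairing, a non-backtracking walk of length between $1$ and $2r-2$ has differently tagged endpoints, because both tags appear at distinct places in the type of its midpoint. In particular, there are no loops or parallel links, no color is its own reverse, and the ports at a node have different colors.

Choose one color from each reversed pair, including the color of the four ports. Let $\kappa=O(1)$ be the number of chosen colors. Let $\Gamma$ be the product of the alternating groups on the ports of these colors. For a color-preserving permutation $\pi$ of these ports, let $X\pi$ be the pairing that gives port $a$ the partner that $\pi(a)$ has in $X$. The double switch belongs to $\Gamma$, so it suffices to show that $f$ is constant on $X_0\Gamma$.

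**Step 2: Low degree along 3-cycles.** Take $p,t,q$ as in Lemma 2, and $\beta=8b+T+1$, where the constant $b$ bounds the number of records in a radius-$r$ view. Let $X$ be a pairing, $o$ an answer, and $\sigma_1,\dots,\sigma_t$ disjoint 3-cycles on the ports of one chosen color $\theta$. We claim that

$$y\mapsto\mathbf 1\Big[f\Big(X\prod_{x:\,y_x=-1}\sigma_x\Big)=o\Big]\quad\text{has degree less than }t.\tag{2}$$

For each $\theta$-port $a$, follow all non-backtracking walks of length at most $r-1$ that start through $a$. They form a tree with levels $0,\dots,r-1$, whose root is the node of $a$. These trees are isomorphic, including all records touching levels $1,\dots,r-2$. They are also disjoint: their roots are distinct and have the same tag, so the roots are more than $2r-2$ apart. Write $(u,a)$ for the copy of tree node $u$ that belongs to $a$.

Given permutations $\pi_1,\dots,\pi_{r-1}$ of the $\theta$-ports, replace every link from $(u,a)$ at level $i-1$ to $(u',a)$ at level $i$ by a link to $(u',\pi_i(a))$. Renaming $(u,a)$ at each level $i\ge1$ as $(u,\pi_{r-1}\cdots\pi_{i+1}(a))$ shows that the result is isomorphic to $X\pi_{r-1}\cdots\pi_1$.

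Since $M\ge2n_\rho+t$, we can identify some of the $\theta$-ports with $([n_\rho]\times\{\pm1\})\cup\{*_1,\dots,*_t\}$. Do so in such a way that $\sigma_x$ is the product of transpositions

$$\sigma_x=\big((x,-1)\ \ {*_x}\big)\big((x,1)\ \ {*_x}\big).$$

Let $z_i$ act on the first coordinate, and let $\chi$ act by $(x,e)\mapsto(x,e\chi(x))$. Put

$$h=z_1^{-1}\cdots z_\rho^{-1}\chi z_\rho\cdots z_1,\qquad\tau=\prod_{x\le t}\big((x,1)\ \ {*_x}\big).$$

Then $h$ is an involution that sends $(x,1)$ to $(x,y_x)$ for $x\le t$. Hence

$$h\tau h\tau=\prod_{x:\,y_x=-1}\sigma_x.$$

The left side is a word with $4\rho+4=r-1$ factors. Use these factors as $\pi_{r-1},\dots,\pi_1$.

Each $z_i$ with $i\le\rho$ occurs in four factors, and moves only a fixed set of $2n_i$ ports. Put the corresponding records, at most $8bn_i$ of them, in $B_i$. All other records are fixed or depend only on $\chi$, and go in $B_{\rho+1}$. This layered prompt is a serialization of the graph in (2). Invariance and Lemma 2 prove the claim.

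**Step 3: Few disjoint changes matter.** Put $D=2(\kappa t)^2$. We claim:

$(\ddagger)$ If $X\in X_0\Gamma$, and $\pi_1,\dots,\pi_m\in\Gamma$ have disjoint supports and satisfy $f(X\pi_j)\ne f(X)$ for all $j$, then $m\le D$.

Let $F(Y)=\mathbf 1[f(Y)=f(X)]$, and define shift operators by $(R_\pi F)(Y)=F(Y\pi)$. Each $\pi_j$ is a product $\sigma_1\cdots\sigma_k$ of single-color 3-cycles inside its support. Thus

$$R_{\pi_j}-1=\sum_{i=1}^kR_{\sigma_1\cdots\sigma_{i-1}}(R_{\sigma_i}-1).$$

Operators belonging to different $j$ commute. If $|J|\ge\kappa t$, every term in the expansion of $\prod_{j\in J}(R_{\pi_j}-1)$ therefore contains $t$ factors $R_\sigma-1$ for disjoint 3-cycles of one color. By (2), the product of these factors annihilates $F$.

The numbers $\big(\prod_{j\in J}(R_{\pi_j}-1)F\big)(X)$ are the multilinear coefficients of the function $w\mapsto F(X\prod_j\pi_j^{w_j})$ on $\{0,1\}^m$. So this function has degree less than $\kappa t$, and (NS1) gives $(\ddagger)$.

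**Step 4: Small certificates.** Fix $X\in X_0\Gamma$. Repeatedly choose $\pi\in\Gamma$ of minimum support size such that $f(X\pi)\ne f(X)$ and its support avoids all earlier supports. By $(\ddagger)$, this stops after at most $D$ choices.

Suppose a chosen $\pi$ moves $m$ ports of some color. Its cycles contain $\lfloor m/3\rfloor$ disjoint pairs $\{a,\pi^{-1}(a)\}$ of that color. Add to each pair a different moved port of that color, outside all the pairs. This gives disjoint 3-cycles $\sigma$ with $\sigma(a)=\pi^{-1}(a)$.

The support of each $\pi\sigma$ is strictly contained in that of $\pi$. By minimality, $f(X\pi\sigma)=f(X)\ne f(X\pi)$. Applying $(\ddagger)$ at $X\pi$ gives $m\le3D+2$.

The chosen supports therefore contain at most $A=\kappa D(3D+2)$ ports in total. Since the process stopped, every element of $\Gamma$ that fixes these ports preserves $f(X)$. Their links form a *certificate*: every member of $X_0\Gamma$ containing these links has the answer $f(X)$.

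**Step 5: Any two certificates are compatible.** Take $X,Y\in X_0\Gamma$ and their certificates. Since $M\ge4A+2$, some type-preserving permutation of the nodes is even on every type and moves the certificate of $Y$ off the nodes of the certificate of $X$.

This permutation induces an even permutation on the ports of each color, because these ports correspond bijectively to the nodes of certain types. So it maps $X_0\Gamma$ onto itself by isomorphisms. The moved links are therefore still a certificate for the answer $f(Y)$.

Extend the two disjoint certificates to a pairing. Where necessary, correct the sign of a color by switching two ports outside the certificates. The result lies in $X_0\Gamma$ and contains both certificates. Hence $f(X)=f(Y)$. ∎

We now return to untagged colors.

**Lemma 4.** *(Connectivity)* Any two valid pairings are joined by a sequence of spread switches.

*Proof.* Spread switches are reversible. We use induction on the number of links of $X$ that are not in $Y$. If $X\ne Y$, choose a port $a'$ with partner $a$ in $X$ and partner $b\ne a$ in $Y$. Let $b'$ be the partner of $b$ in $X$. Neither $\{a,a'\}$ nor $\{b,b'\}$ is in $Y$.

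Choose ports $x$ and $y$ with the colors of $a$ and $a'$, respectively. Require that, in both $X$ and $Y$, their links are at distance at least $5r$ from each other and from the links of $a,a',b$. This excludes only constantly many candidates. Let $\alpha=(a\ x)(a'\ y)$, and let $\alpha X$ and $\alpha Y$ be the images of the two matchings. The ports stay at their original nodes.

In each of $X$ and $Y$, applying $\alpha$ amounts to two spread switches. Indeed, after the switch of $a$ and $x$, the link of $y$ is still at distance at least $5r$ from the changed links and from the link of $a'$.

In $\alpha X$, the links $\{x,y\}$ and $\{b,b'\}$ are spread. To check this, delete both. Their own endpoints are far enough apart by validity. A path from the node of $x$ or $y$ to the node of $b$ or $b'$ either uses only links of $X$, and has length at least $5r$, or reaches an endpoint of another new link. In the second case it has length at least $5r-1$, because the three links of $a,x,y$ were spread in $X$.

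Now switch $x$ and $b$ in $\alpha X$. This removes two links that are not in $\alpha Y$, and creates $\{b,y\}$, which is in $\alpha Y$. The induction hypothesis applies to the result and $\alpha Y$. ∎

**Completing the proof.** A *probe* of a valid pairing $X$ specifies one switch for each occurring $\theta\in\Theta$, on distinct links that together are spread. Probes exist by the frequency assumption. For $w\in\mathbb F_2^\Theta$, let $F_X(w)$ be the answer after performing the probe's switches with $w_\theta=1$.

This function does not depend on the probe. If two probes use distinct links and their union is spread, pass from one to the other a color at a time. Undoing one switch and performing another of the same color preserves $f$ by Lemma 3. Two arbitrary probes can both be compared with a third that is far from each.

Suppose a spread switch of color $\theta$ turns $X$ into $X'$. Extend it to a probe of $X$. The same ports give a probe of $X'$, so

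$$F_{X'}(w)=F_X(w+e_\theta).\tag{3}$$

If $\theta=\bar\theta$, the four ports on two spread $\theta$-links have three pairings, and any two differ by a switch. Going around all three and applying (3) gives $F_X(w+e_\theta)=F_X(w)$.

Finally, join $G$ to $H$ using Lemma 4. A switch of color $\theta\ne\bar\theta$ flips exactly the bit $\varepsilon_\theta$, and other switches flip no bit. Since the sign vectors agree, each color $\theta\neq\bar\theta$ is switched an even number of times. By (3) and the preceding paragraph,

$$f(H)=F_H(0)=F_G(0)=f(G).\qquad∎$$

### B.3 Proofs of Theorems 1(b) and 2(b)

**Doubling under a causal mask.** Let $G_i$ consist of the first $i$ records. After layer $\ell$, position $i$ will hold its own record and the radius-$(2^\ell-1)$ view of that record's nodes in $G_i$. This holds for $\ell=0$.

Assume it holds before layer $\ell$. Consider any chain of at most $2^{\ell-1}$ records in which consecutive records share a node. The position of its latest record holds the whole chain.

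Suppose a position holds a radius-$k$ view in its prefix graph. At layer $\ell$, let it take the union of the sets held at accessible record positions that share a node with this view. By the observation about chains, it obtains the whole radius-$(k+2^{\ell-1})$ view, and it discards the other records. This proves the induction step.

All these unions have constant size. Sets of boundedly many records, with one absorbing overflow element, form a monoid under union. So $s=O(\log n)$ suffices.

**Theorem 2(b).** The query starts from the radius-$0$ view of $v$, and one pass adds $2^L-1$ to the radius. Each thought token stores the current view. After $T+1$ passes the radius is $\rho$, and the output map applies the required function. ∎

**Theorem 1(b).** Order the nodes by name, and the ports at each node by the neighbor's name. The *descriptor* of a port $(u,v)$ lists its color and the types and names of $u$ and $v$. Let $\delta_i$ be the symmetric difference of the descriptor sets of $G_i$ and $G_{i-1}$, regarded as a vector over $\mathbb F_2$.

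Record $i$ affects only ports whose two nodes are within distance $r$ of it. Since $2^{L+4}-1\ge2r$, position $i$ knows $\delta_i$ after $L+4$ layers. It also knows the change in the histogram.

For descriptors $d,d'$, let $\mathrm{inv}_\theta(d,d')=1$ if both have color $\theta$, $d$ precedes $d'$, and their partners are in the opposite order. Otherwise let it be $0$. Extend this bilinearly. The final descriptor set is $\sum_i\delta_i$, so

$$\varepsilon_\theta=\sum_i\Big[\mathrm{inv}_\theta(\delta_i,\delta_i)+\sum_{j<i}\big(\mathrm{inv}_\theta(\delta_i,\delta_j)+\mathrm{inv}_\theta(\delta_j,\delta_i)\big)\Big].$$

Layer $L+5$ computes the bracket at position $i$. In layer $L+6$, the query sums the brackets and the histogram changes. The histogram and this one sign vector determine the signature. ∎

**Remark.** Both constructions also work with ordinary averaging hard attention, arbitrary feed-forward maps, a start token and polylogarithmic width. A head with score $-(q-k)^2$, and score $0$ at the start token, recovers the number of positions whose key equals $q$ and the sum of their values. In a union step only boundedly many positions match, so their integer codes can be recovered from power sums. An order comparison is a sum of $O(\log n)$ equality tests on binary prefixes, so the inversions take $O(\log^2n)$ heads.

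### B.4 Proof of Theorem 2(a)

Use Lemma 1 with $p=T+1$, $t=1$, $q=4$ and $\beta=2b$, where $b$ bounds the number of records in a radius-$\rho$ view. Then $n_\rho=O(s^{\rho(\rho+1)/2})$. Put $m=2n_\rho\Delta^{2\rho+1}$.

Consider the nodes with one isomorphism type of view. Suppose the possible answers can be split into two sets $\mathcal A_1$ and $\mathcal A_{-1}$, each received by at least $m$ of these nodes. Greedily choose such nodes $v_{x,e}$, for $(x,e)\in[n_\rho]\times\{\pm1\}$, at pairwise distance more than $2\rho$ and with $f(G,v_{x,e})\in\mathcal A_e$. Their views are disjoint copies of one rooted graph, whose nodes we sort into levels $0,\dots,\rho$ by distance from the root.

Define $g_\rho(x,e)=(x,e\chi(x))$ and $g_{i-1}=z_i^{-1}g_i$, where $z_i$ acts on the first coordinate. In the view of $v_{x,e}$, give the copy of a level-$i$ node $u$ the name $(u,g_i(x,e))$. Give all other nodes fixed names.

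The records between levels $i-1$ and $i$ now join names $(u,a)$ and $(u',z_i(a))$. Put those with $a\in[n_i]\times\{\pm1\}$ in $B_i$. The remaining records of the views form a fixed set. Records outside the views meet them only at level $\rho$, so they depend only on $\chi$. Put both kinds in $B_{\rho+1}$. This is a layered prompt, and it is always a serialization of $G$.

The fixed query name $(\text{root},(1,1))$ refers to $v_{x,y_1}$, where $x=z_\rho\cdots z_1(1)$. Let $\varphi=e$ when the output lies in $\mathcal A_e$. Invariance gives $\mathbb E[\varphi y_1]\ge1/3$. Lemma 1 gives at most $1/4$ for every seed, a contradiction.

So no such split exists. If some answer is received by at least $m$ nodes with this view, fewer than $m$ receive another answer. Otherwise fewer than $3m$ nodes have this view, since with more we could accumulate answers until they cover between $m$ and $2m$ nodes, and obtain a split. Let $\Phi_G$ return the most common answer for each view. There are constantly many views, so there are $O(m)$ exceptions. ∎

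### B.5 Proof of Proposition 1

Use the parameters of Lemma 2 with $\beta=T+1+4\lceil\log_2n\rceil$. We build a fixed graph with three kinds of nodes.

- **Literal nodes.** For each $i\le\rho$, $a\in[n_i]$ and each of the $\lceil\log_2n\rceil$ bits encoding $z_i(a)$, two nodes have that bit and its complement as their initial states. For each $a\in[n_\rho]$, one node has initial state $\mathbf 1[\chi(a)=1]$.
- **Path nodes.** There is one for each $(x_0,\dots,x_\rho)\in[t]\times\prod_i[n_i]$. It receives arcs from exactly those literal nodes whose value $1$ would contradict one of the equations $z_i(x_{i-1})=x_i$ or $\chi(x_\rho)=-1$ in the corresponding bit.
- **The root $u_1$.** It receives arcs from all path nodes.

There are $(\lambda\log n)^{O_L(1)}$ nodes. This is at most $n$ if $\lambda<n^\eta$, $\eta$ is small and $n$ is large. Pad to $n$ nodes, give a self-loop to each node without incoming arcs, and give all non-literal nodes initial state $0$.

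After one step, a path node has state $1$ exactly when all its equations hold. After two steps, the root has state $1$ exactly when $y_x=1$ for all $x\in[t]$. This function of $y$ has degree $t$.

Number the nodes so that the literals come last, in the order $\chi,z_\rho,\dots,z_1$. The input is then a layered prompt, with the edge list inside $B_{\rho+1}$ and two tokens for each initial state. This contradicts Lemma 2. ∎
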